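# Bandits Behind a Sliding Window: Adaptive Feedback Can Make Learning Arbitrarily Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the two-armed adversarial bandit with oblivious losses in $\{0,1\}$, where feedback comes from a *sensor*: a fixed, known function of the last few arms played and losses incurred. The blinded bandit is one such sensor, and its minimax regret is $\Theta(\sqrt T)$. We show that other sensors make learning arbitrarily slow. For every computable, nondecreasing and unbounded $f$, some sensor has minimax regret that is both $o(T)$ and $\Omega(T/f(T))$. The rates $\Theta(T/\log T)$, $\Theta(T/\log^*T)$ and $\Theta(T^\alpha)$, for every rational $\alpha\in[1/2,1]$, all occur. Deciding whether a sensor permits sublinear regret is $\Pi^0_2$-complete, hence strictly harder than the halting problem. Finally, in two-action partial-monitoring games whose signal depends on the last two outcomes, merely withholding the signal on switching rounds can raise the regret from $\Theta(\sqrt T)$ to $\Theta(T)$.

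## 1 Introduction

In the adversarial bandit problem, a player repeatedly chooses an arm, pays its loss, and competes with the best fixed arm. If the losses are fixed in advance and the player sees each loss that it pays, the optimal regret over $T$ rounds is $\Theta(\sqrt T)$ [4]. Problems with this rate are called *easy*, and problems with regret $o(T)$ are called *learnable*.

Dekel, Hazan and Koren [11] proposed keeping the losses oblivious while letting the feedback depend on the past. One of their motivations was a physical sensor that filters its input over a sliding window. They modeled it by the *blinded bandit*, which gives no feedback on switching rounds, and proved that this problem is easy. They asked which forms of adaptive feedback are easy, and whether the rate $T^{2/3}$ can arise.

Neighboring problems suggest that the answer should be a short list of rates with a checkable criterion. Nontrivial finite partial-monitoring games have rate $\sqrt T$, $T^{2/3}$ or $T$ [6, 15]. Up to logarithms, so do feedback graphs, with or without switching costs [1, 8]. Bandits whose *losses* have bounded memory always admit regret $O(T^{2/3})$ [3].

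We study the sliding window itself, allowing the feedback to be any fixed function of the last $m$ arms and incurred losses. Even with two arms and binary losses, there is neither a short list nor a checkable criterion.

- **Learning can be arbitrarily slow.** Every Turing machine yields a sensor whose regret is governed by the machine's running time. No computable sublinear rate bounds all learnable sensors, and learnability is $\Pi^0_2$-complete (Theorem 2 and Corollary 1).
- **Every rational exponent in $[1/2,1]$ occurs**, with bounds that match up to constants. This includes $2/3$. No algorithm separates easy sensors from those with linear regret (Theorem 3).
- **Blinding can destroy learnability.** There are easy two-action games, with signals depending on two consecutive outcomes, whose blinded versions have any of these exponents (Theorem 3).

Each of these problems is specified by a finite table. The adversary is unrestricted, and the player has no influence on the losses.

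Section 2 gives the definitions. Section 3 reduces the construction of sensors to that of simpler games and presents our algorithm. Sections 4 and 5 treat slow rates and polynomial rates. Section 6 discusses related work and limitations.

## 2 Problem Setting

A *sensor* with window $m$ is a function $\varphi$ from $(\{1,2\}\times\{0,1\})^m$ to a finite set. It defines the game in Figure 1.

> **Parameters (known to the player):** sensor $\varphi$, horizon $T$.
>
> The adversary fixes $\ell_1,\dots,\ell_T:\{1,2\}\to\{0,1\}$. On round $t$:
> 1. The player chooses an arm $a_t$ and pays $\ell_t(a_t)$.
> 2. If $t\ge m$, the player observes $\varphi\big((a_s,\ell_s(a_s))_{s=t-m+1}^{t}\big)$.

*Figure 1: A bandit observed through a sensor.*

The regret is $\mathbb E\sum_t\ell_t(a_t)-\min_i\sum_t\ell_t(i)$, and $R_\varphi(T)$ is its minimax value. Asymptotic notation hides constants that depend on the game.

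**Viewing games.** As an intermediate step, we separate what the player looks at from what it pays for. A *viewing game* $\Gamma$ has a finite outcome set $Y$, a *gap* $d:Y\to\{-1,0,1\}$, a set of *views* $X$ whose size is a power of two, and a signal function $H$. Let
$$L(1,y)=\mathbb 1[d(y)=1],\qquad L(2,y)=\mathbb 1[d(y)=-1].$$
The adversary fixes $y_1,\dots,y_T$. On round $t$ the player chooses a view $x_t$ and a *bet* $a_t\in\{1,2\}$, pays $L(a_t,y_t)$, and observes $H(x_{t-1},x_t,y_{t-1},y_t)$. The player also chooses $x_0$, and $y_0$ is a fixed outcome with gap zero. We write $R_\Gamma(T)$ for the minimax regret against the best fixed bet.

**Pieces.** Both of our viewing games are built from a regular language whose words are called *pieces* and whose symbols are called *cells*. Every cell records the type of its piece, and exactly the last cell of a piece is *flagged*. Fix a deterministic automaton for the language in which every transition lies on an accepting path.

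An outcome consists of a transition, which determines a cell, and a few extra bits. The outcome $y_0$ is flagged. A pair $(y',y)$ is *legal* if a side condition on the extra bits holds, and the transition of $y$ leaves

- the start state, when $y'$ is flagged;
- the state entered by $y'$, otherwise.

The adversary is free to play illegal pairs. If outcomes carry a sign $r$, its *increment* is $\zeta=r$ when $y'$ is flagged and $\zeta=rr'$ otherwise. The increments along an initial part of a piece multiply to the last sign of that part.

**Exponential weights.** Let $p_1$ be uniform and $p_{k+1}(i)\propto p_k(i)e^{-\eta c_k(i)}$, where $c_k\ge0$. Then, for each arm $i$,
$$\sum_k\big(\langle p_k,c_k\rangle-c_k(i)\big)\le\frac{\ln2}{\eta}+\frac\eta2\sum_k\langle p_k,c_k^2\rangle.\tag{1}$$
With importance weighting this is EXP3 [4]. If the losses of step $k$ lie in $[0,M_k]$ and are determined before that step, its expected regret against each fixed arm is at most
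$$\frac{\ln2}{\eta}+\eta\sum_kM_k^2.\tag{2}$$

## 3 Algorithm

We turn a viewing game into a sensor by encoding views as patterns of arms. Views then cost loss, and the algorithm must hold a view for a long time without paying for it.

Call a round *exposed* if the player is shown $(y_{t-1},y_t)$. A *probing scheme* for horizon $T$ must work for every outcome sequence of length at most $T$, every $y_0$, and every fixed set of rounds on which exposure replaces the usual signal. It consists of two things.

1. A partition into intervals $I_1,I_2,\dots$, determined by the outcomes. The player recognizes the end of an interval whatever views it uses.
2. A *probe*: a random, nonadaptive choice of views on an interval, whose feedback yields a number $\hat d_j$ with $|\hat d_j|\le M_j$. Here $M_j$ is a known function of $|I_j|$. An unfinished last interval has $\hat d_j=M_j=0$.

The scheme has parameters $(D,V,\beta)$, with $D\ge1$, if
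$$\max_j\sum_{t\in I_j}|d(y_t)|\le D,\qquad\sum_jM_j^2\le V,\qquad\sum_j\Big|\mathbb E\hat d_j-\sum_{t\in I_j}d(y_t)\Big|\le\beta .$$

**Theorem 1.** *From a viewing game $\Gamma$ one can compute a sensor $\varphi$ and an integer $P$ such that $R_\varphi(T)\ge R_\Gamma(\lfloor T/P\rfloor-4)$ for $T\ge5P$. Moreover, every probing scheme with parameters $(D,V,\beta)$ gives*
$$R_\varphi(T)=O\big(\sqrt{DT+V}+\beta\big).$$

**The sensor.** Identify $X$ with $\{0,1\}^{J-1}$, and fix a surjection from $\{0,1\}^E$ onto $Y$. A *frame* consists of $2E$ *data rounds* followed by $J$ *control rounds*. Put $F=2E+J$, $P=F+5$ and $m=4P$.

The losses incurred on the odd data rounds encode an outcome $y$. The arm on the last control round is the bet $a$. Bit $j$ of the view records whether the arm on control round $j$ differs from $a$. The *report* of a frame contains

- the total loss on the data rounds;
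- the losses on the control rounds, with $L(a,y)$ subtracted from the last;
- the signal $H$, computed from this frame and the one $P$ rounds earlier.

A *marker time* is a round on which the last five incurred losses are $01110$. The window at time $t$ is *regular* if the marker times in $(t-3P,t]$ are exactly $t_0-2P,\ t_0-P,\ t_0$ for some $t_0$. Its *phase* is then $t-t_0\in[0,P)$.

On an irregular window, the sensor outputs the whole window. On a regular window, it outputs the phase. It adds the report at phase $F$, and the current loss at phase $0$ and at phases above $F$.

The player therefore recognizes all marker times from round $m$ on. It *accepts* each one that is at least $P$ after the previously accepted one. It treats the $F$ rounds after an accepted time as a frame, and calls all other rounds *plain*.

**Lemma 1.** *After $O(1)$ initial rounds, the player observes the loss of each plain round. At the end of each frame it knows the first two items of the report. It also knows the signal if the last two accepted times differ by $P$, and both frames' outcomes otherwise.*

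*Proof.* Suppose the window at $t\ge m+2P$ is regular. There is no marker time in $(t_0-2P,t_0-P)$, so $t_0-P$ is accepted, and then so is $t_0$. The phase thus agrees with the player's frames, and the sensor supplies the required information. An irregular window lets the player compute that information itself.

Suppose consecutive accepted times satisfy $t_2>t_1+P$. By the previous paragraph, the windows at $t_1+P$ and $t_2+F$ cannot be regular. They reveal the two frames. □

The player runs EXP3 on the plain and data rounds. A plain round is one step, and the data rounds of a frame form one step played with a single arm. By (2), these rounds contribute regret $O(\sqrt T)$ against each arm.

Accepted markers lie entirely in plain rounds. Hence the frames, their outcomes $y_k$, and the set of exposed frames do not depend on the arms used in control rounds. Condition on the randomness of EXP3, so that all of these are fixed.

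Let $v_{k,j}(i)\in[-1,1]$ be the loss of arm $i$ on control round $j$ of frame $k$, minus $L(i,y_k)$ if $j=J$. The player observes it for the arm played. Algorithm 1 plays the control rounds. To *charge* an arm is to feed it a loss in the update of (1).

> **Algorithm 1: Control rounds**
>
> Start with uniform $p$. For each interval of frames:
> 1. Let $i_-$ be an arm of smallest probability, $i_+$ the other arm, and $\gamma=p(i_-)/2$. With probability $\gamma$, decide to probe and draw the probe's views.
> 2. For each frame $k$ of the interval:
>    - If the interval has been aborted, play one arm drawn from $q=p$ on all control rounds.
>    - Otherwise, if probing, draw a fresh uniform bet and encode the probe's view. Put $q=(\frac12,\frac12)$.
>    - Otherwise, play one arm drawn from $q(i)=\frac{p(i)-\gamma/2}{1-\gamma}$ on all control rounds.
>    - Pick a uniform control round $j$, and let $i$ be the arm played on it. With probability $\frac{(1+v_{k,j}(i))p(i)}{4q(i)}$, charge $4J/p(i)$ to $i$.
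>    - Abort the interval if now $p(i_-)\notin[\gamma,3\gamma]$.
> 3. If the interval was not aborted, make one more update, using its bound $M$ and estimate $\hat d$. Charge $M$ to $i_+$. If probing, also charge $(M\pm\hat d)/\gamma$ to $i_-$, with the plus sign when $i_-=1$.

Before an abort, both probabilities are at least $\gamma$, because $\gamma\le1/4$. So $q(i)\ge p(i)/2$ always, and the algorithm is well defined.

**Lemma 2.** *The expected regret of Algorithm 1 against each arm is $O(1/\eta+\eta(DT+V))+\beta$.*

*Proof.* Condition on the past charges, the decision to probe, and the probe's views. The arm on each control round has law $q$, so step 2 charges arm $i$ with probability
$$\frac{p(i)}{4J}\sum_j\big(1+v_{k,j}(i)\big).$$
This does not depend on the decision or the views. Given the history at the start of an interval, they therefore remain independent of all its step 2 charges, and hence of whether it is aborted.

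It follows that, given the charges so far, every control arm has law exactly $p$: before an abort, $\gamma/2+(p(i)-\gamma/2)=p(i)$. Let $p_k$ be the distribution used in frame $k$. The expected regret against arm $i$ is
$$\mathbb E\sum_k\big(p_k(1)-\mathbb 1[i=1]\big)\Big(\sum_j\big(v_{k,j}(1)-v_{k,j}(2)\big)+d(y_k)\Big).\tag{3}$$

A step 2 charge $c$ satisfies $\mathbb Ec(i)=J+\sum_jv_{k,j}(i)\le2J$ and $\mathbb E\langle p,c^2\rangle\le16J^2$. The step 3 charge of interval $j$ satisfies $\mathbb E[c(1)-c(2)]=\mathbb E\hat d_j$ and
$$\mathbb E\langle p,c^2\rangle\le M_j^2+3\gamma\cdot\gamma\cdot(2M_j/\gamma)^2=13M_j^2 .$$
Thus the right side of (1) has expectation $O(1/\eta+\eta(T+V))$.

The expected left side of (1) differs from (3) only in the terms involving $d$. Let $W_j$ be the total step 2 charge in interval $j$. During step 2, each $\ln p(i)$, and so each $p(i)$, moves by at most $\eta W_j$. An abort requires $\eta W_j\ge\ln(3/2)$. The difference on interval $j$ is therefore at most
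$$\Big|\mathbb E\hat d_j-\sum_{k\in I_j}d(y_k)\Big|+D\eta\,\mathbb EW_j\Big(1+\frac1{\ln(3/2)}\Big).$$
Since $\sum_j\mathbb EW_j\le4JT$, the lemma follows. □

*Proof of Theorem 1.* For the upper bound, take $\eta=(DT+V)^{-1/2}$. The initial rounds, a first frame that serves as $y_0$, and an unfinished last frame cost $O(1)$.

For the lower bound, encode each outcome $y$ by $P$ rounds. Both arms have losses $01110$, then $e_1,1-e_1,\dots,e_E,1-e_E$ for a code $e$ of $y$, then $J-1$ zeros. On the last round arm $i$ has loss $L(i,y)$. Use $y_0$ in the first four periods and in any unfinished last period.

The string $111$ occurs only inside markers, so all windows are regular. Every reading is constant apart from the signal $H$, and the arms differ only on the last round of each period. The player is thus playing $\Gamma$. □

## 4 Arbitrarily Slow Learning

Fix a Turing machine with a single one-way infinite tape. Let $\tau(n)\in\mathbb N\cup\{\infty\}$ be its running time on input $1^n$, for $n\ge1$. We assume $\tau(n)\ge n$, and define
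$$\nu(K)=\min\{n:\tau(n)\ge K\}\le\lceil K\rceil .$$

**Theorem 2.** *From the machine one can compute a sensor $\varphi$ such that, for some $c>0$,*
$$R_\varphi(T)=\Omega\Big(\frac{T}{\nu(\log_2T)}\Big)\qquad\text{and}\qquad R_\varphi(T)=O\Big(\frac{T}{\nu(c\log T)}\Big).$$

**Corollary 1.**

1. *For every computable, nondecreasing, unbounded $f:\mathbb N\to\mathbb N$, some learnable sensor has regret $\Omega(T/f(T))$.*
2. *There are sensors with regret $\Theta(T/\log T)$, $\Theta(T/\log\log T)$ and $\Theta(T/\log^*T)$.*
3. *The set of learnable sensors is $\Pi^0_2$-complete.*

The idea is that a nonzero gap leaves a statistical trace, labeled by an initial configuration of the machine. The adversary can cancel a trace by leaving one of half the strength, labeled by the next configuration. This can continue until the machine halts. The ends of pieces are hidden from the player, so rare long pieces can cancel the traces of frequent short ones.

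**The game.** A *configuration word* is a finite string of tape cells, exactly one of which carries the head and state, enclosed by symbols $\triangleright$ and $\triangleleft$. Cells may carry a permanent tag. All letters of a word are colored by the parity of its length. Let $A$ be the alphabet, padded so that $|A|$ is a power of two.

For a non-halting word $u$, obtain $\Phi(u)$ by appending a blank cell, performing one step, and recoloring. Let $w_n$ be the initial word on input $1^n$, with its $n$ input cells tagged. It has length $n+2$. Because of the tags, the orbits of different $w_n$ are disjoint.

Pieces have an upper and a lower track, and come in three types.

- A *null* piece is one cell with no letters.
- A *source* piece has some $w_n$ on its lower track and nothing on its upper track.
- A *step* piece has $u$ on its upper track and $\Phi(u)$ on its lower track, aligned on the left. Its last cell has no upper letter.

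This language is regular. The two letters of a cell always have different colors.

An outcome carries signs $r^1,r^2$, with increments $\zeta^1,\zeta^2$, and a number $\omega\in\mathbb Z_4$. The side condition is that $r^2$ equals the previous outcome's $r^1$ whenever $y$ is flagged and $y'$ is not. So the increments under the upper word of a piece, and those under its lower word, have the same product $s$, which we call the *sign* of the piece. The gap is $r^2$ on the flagged cell of a source piece, and zero elsewhere.

A view is a pair $(q,\xi)\in A\times\mathbb Z_4$, whose first entry is the *query*. Illegal pairs are exposed. On a legal pair the signal is one sign:
$$z=\begin{cases}\zeta^1&\text{if $q$ is the upper letter},\\ -\zeta^2&\text{if $q$ is the lower letter, $y$ is flagged and }\xi+\omega=0,\\ \zeta^2&\text{if $q$ is the lower letter, in all other cases},\\ (-1)^{\xi+\omega}&\text{otherwise}.\end{cases}$$

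**Lemma 3.** *If $\tau(n)\ge\log_2T$ and $l=n+2$, then $R_\Gamma(T)\ge(T-l)/(256\,l)$.*

*Proof.* To play a piece with sign $s$, choose all extra bits uniformly, subject to legality and to that sign. Fix a view sequence. All densities below are relative to uniform signs. For a word $w$, let $\chi_w=z_1\cdots z_{|w|}$ if the first $|w|$ queries spell $w$, and $\chi_w=0$ otherwise.

The signals of a piece with upper word $u$ and lower word $v$ have density
$$1+s\chi_u+\tfrac s2\chi_v\le2,\tag{4}$$
where terms for missing words are omitted. To see this, consider the mean of a nonempty product of signals. It vanishes if one of its queries matches neither track. It also vanishes if it uses a nonempty proper subset of a word's increments. It cannot use both words in full, since they share a cell. The two remaining products have means $s$ and $s/2$.

Put $K=\lceil\log_2T\rceil$, $\delta=1/(64l)$ and $u_j=\Phi^j(w_n)$. In world $\sigma\in\{\pm1\}$ the adversary concatenates independent pieces. For $0\le j\le K$, with probability $\pi_j=\delta2^{-j}$, it plays the piece with lower word $u_j$ and sign $\sigma(-1)^j$. This is the source piece for $j=0$, and the step piece from $u_{j-1}$ otherwise. With the remaining probability it plays a null piece.

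Average (4) over this choice, extending each piece by uniform signs. The coefficient of $\chi_{u_j}$ for $j<K$ is $\pm(\pi_j/2-\pi_{j+1})=0$. The average therefore lies in $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon=\pi_K/2\le1/(4T)$. So do its marginals.

Let $f_t$ be the density of the first $t$ signals. Conditioning on the first piece and inducting on $t$, for all view sequences at once, gives $(1-\varepsilon)^t\le f_t\le(1+\varepsilon)^t$. Hence $3/4\le f_t\le4/3$ for $t\le T$.

Let $\rho_t\le f_t$ be the joint density of these signals and the event that a piece ends at $t$, with $\rho_0=1$. Sum over the type and starting point of a piece that is unfinished at $t$. By (4),
$$f_t-\rho_t\le\tfrac43\cdot2\sum_j\pi_j(l+j)\le\tfrac83\cdot4\delta l=\tfrac16 .$$
Thus $\rho_t\ge1/2$ in both worlds.

The first $l-1$ signals of a source piece are uniform. For $t\ge l$, the joint density of $z_1,\dots,z_{t-1}$ and the event that a source piece ends at $t$ is therefore $\delta\rho_{t-l}\ge\delta/2$. This also holds for an adaptive deterministic player, since each signal sequence determines its views.

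In world $\sigma$ every nonzero gap equals $\sigma$, so the regret is the player's total loss. After any signal sequence, the next bet is wrong in one of the two worlds. The two expected regrets thus sum to at least $(T-l)\delta/2$. Averaging over the worlds and the player's randomness finishes the proof. □

**Lemma 4.** *For a small enough $c>0$, there is a probing scheme with*
$$D=O(T^{1/4}),\qquad V=O(T^{11/8}),\qquad\beta=O\big(T/\nu(c\log T)\big).$$

*Proof.* Put $K=c\log T$ and $n_*=\nu(K)$. If the orbit of a word $u$ ends in the same halting word as that of $w_n$ for some $n<n_*$, define
$$G(u)=2(-2)^{|u|-|w_n|}.$$
Otherwise let $G(u)=0$. Then $G(w_n)=2\cdot\mathbb 1[n<n_*]$, and
$$G(u)+\tfrac12G(\Phi(u))=0\tag{5}$$
whenever $\Phi(u)$ is defined. Also $|G|\le2^{K+1}$, and $G$ vanishes on words longer than $2K+2$.

The intervals are blocks of $B=\lceil T^{1/4}\rceil$ rounds, and a probe uses independent uniform views. Let
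$$Z(t,w)=|A|^{|w|}\prod_{i=1}^{|w|}\mathbb 1[q_{t+i-1}=w_i]\,z_{t+i-1}$$
if these rounds lie in the block and are unexposed. Set $Z(t,w)=0$ otherwise. Also set it to zero if the next round is an exposed round of the block and shows that the last of these rounds is unflagged. The estimate $\hat d$ is the sum of the following terms.

- (a) $G(w)Z(t,w)$, for every round $t$ and configuration word $w$.
- (b) $d(y_t)$, for every exposed round $t$.
- (c) $2r^2_t\sum_wZ(t+1,w)$, for every exposed round $t$ holding an unflagged source cell. The sum is over the words of length at most $n_*$ that complete its lower track.

At most one word in each sum matches the queries starting at a given round. Hence $|\hat d|\le BC^{K+1}$ for a constant $C\ge2$.

We now compute $\mathbb E\hat d$. The factors of $Z(t,w)$ are independent. After scaling by $|A|$, a factor has mean zero unless its letter is on a track. In that case its mean is the track's increment, halved on a flagged cell. Because of the colors and end symbols, a term in (a) has nonzero mean only if $w$ is an entire track.

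Cut the block into *runs*, before each exposed round and after each flagged round. Ignore the first and last runs, which contribute bias $O(2^K)$. Every other run is of one of three kinds.

- *A whole unexposed piece.* Null pieces contribute zero, and so do step pieces, by (5). A source piece contributes its gap if $n<n_*$, and zero otherwise.
- *An unexposed proper prefix of a piece, followed by an exposed round.* Its gap is zero. It contains an entire track only if it stops just before the flagged cell, and we set that term to zero.
- *A run starting with an exposed round.* It contributes nothing to (a). If it has at most $n_*+1$ rounds, (b) and (c) contribute exactly its gap. Otherwise they contribute zero.

Each missed gap thus belongs to a run longer than $n_*$. It follows that $\beta=O(T/n_*+2^KT/B+B)$. Choose $c$ so that $C^K\le T^{1/16}$. Then $V=O(TB\cdot T^{1/8})$, and $\beta=O(T/n_*)$ because $n_*=O(\log T)$. □

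*Proof of Theorem 2.* Apply Theorem 1, using Lemma 3 with $n=\nu(\log_2T)$ and Lemma 4. □

*Proof of Corollary 1.* The function $\nu$ is unbounded exactly when the machine halts on all inputs. By Theorem 2, this is exactly when $\varphi$ is learnable.

For part 1, use a machine that always halts and has $\tau(n)\ge\min\{t:f(t)>n\}$. Then $\nu(\log_2T)\le f(T)$ for large $T$. For part 2, use running times $\Theta(n)$, $2^{\Theta(n)}$, and a tower of twos of height $n+O(1)$.

Hardness in part 3 follows because halting on all inputs is $\Pi^0_2$-complete [17]. For membership, $R_\varphi(T)$ is the value of a finite matrix game, hence a computable rational. It is subadditive, since the player can restart and ignore $m-1$ readings. By Fekete's lemma, $\varphi$ is learnable if and only if for every $k$ there is a $T$ with $R_\varphi(T)<T/k$. □

## 5 Blinding and Polynomial Rates

We now return to the blinding rule of [11]. In a *two-round game*, the player chooses one action $x_t\in\{1,2\}$, pays $L(x_t,y_t)$, and observes $H_0(x_t,y_{t-1},y_t)$. The outcome set is finite and the adversary is oblivious. The *blinded version* withholds the signal when $x_t\ne x_{t-1}$, with $x_0=x_1$.

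**Theorem 3.** *For every rational $\alpha\in[1/2,1]$ there are*

1. *a sensor with regret $\Theta(T^\alpha)$, and*
2. *a two-round game with regret $\Theta(\sqrt T)$ whose blinded version has regret $\Theta(T^\alpha)$.*

*Moreover, given a sensor or blinded two-round game whose regret is promised to be $\Theta(\sqrt T)$ or $\Theta(T)$, it is undecidable which holds.*

A *transducer* is a partial, length-preserving map $\Phi$ on nonempty words whose graph, read as a language of letter pairs, is regular. Let $g(u)$ be the number of times $\Phi$ can be iterated from $u$, possibly infinite. Put $N(n)=\max_{|u|=n}g(u)$. We require $N(1)=1$, and define
$$\Psi(T)=\max_{n\ge1}\ \min\Big\{\frac Tn,\ N(n)\sqrt{\frac Tn}\Big\}.$$
Note that $\sqrt T\le\Psi(T)\le T$, that the maximum is attained at some $n\le T$, and that $\Psi(\lambda T)\ge\lambda\Psi(T)$ for $\lambda\le1$. We will show that $\Psi$ is the regret, up to constants.

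**The game.** A piece of type $b=0$ has the same word $u$ on tracks 1 and 2. A piece of type $b=1$ has $u$ on track 1 and $\Phi(u)$ on track 2. An outcome carries a sign $r$ and a bit $\kappa$. The side condition is that $\kappa=\kappa'$ when $y'$ is unflagged. The gap is $br$ on flagged cells and zero elsewhere.

The signal $H_0$ exposes illegal pairs. On a legal pair, action $x$ shows the flag, the letter on track $x$, the increment $\zeta$, and one bit: $\kappa$ if $x=1$, and $\kappa\oplus b$ if $x=2$.

Let $\Gamma$ be the viewing game with views $\{1,2\}$ and signal $H_0$, except that only the flag is shown when $x\ne x'$ and $y'$ is unflagged. A player of $\Gamma$ can simulate a player of the blinded game.

**Lemma 5.** *$R_\Gamma(T)\ge\Psi(T)/64$.*

*Proof.* Fix $n\le T$ and an orbit $u_0,\dots,u_K$ of words of length $n$, with $K\ge1$ and repetitions allowed. Put $S=\lfloor T/n\rfloor$ and $\delta=\min\{1,K/\sqrt S\}$. For $0\le h\le2K$, let
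$$\theta_h=\delta\min\{h,2K-h\}/K.$$

In world $\sigma\in\{\pm1\}$ the adversary plays $S$ independent pieces, followed by outcomes of gap zero. For each piece it draws $h$ uniformly, and uses type $b=h\bmod2$ with tracks $u_{\lfloor h/2\rfloor}$ and $u_{\lceil h/2\rceil}$. The last sign $s$ has mean $\sigma(-1)^{h+1}\theta_h$. The other signs and the bit $\kappa$ are uniform. Summing over odd $h$ gives $\mathbb E[b\theta_h]\ge\delta/6$.

Fix a deterministic player, the past, and a possible transcript of one piece. If the view changes inside the piece, an increment is missing. The remaining increments are uniform and independent of $(h,s)$, so the transcript is equally likely in both worlds.

Otherwise the transcript shows one track, the sign $s$, and independent uniform bits. The values of $h$ consistent with this track form disjoint pairs of consecutive integers, possibly together with an endpoint where $\theta_h=0$. The average of $(-1)^{h+1}\theta_h$ over them has absolute value at most $\varepsilon=\delta/(2K)$.

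In both cases the transcript's probabilities in the two worlds are $\pi(1\pm e)$, with $|e|\le\varepsilon$. Hence the laws $P_\pm$ of the transcript of up to $S$ pieces satisfy $\sum\sqrt{P_+P_-}\ge(1-\varepsilon^2)^{S/2}$. By Cauchy–Schwarz,
$$\sum\min\{P_+,P_-\}\ge\tfrac12(1-S\varepsilon^2)\ge\tfrac38 .$$

The bet on the last cell of a piece is determined by the earlier transcript together with $h$, $\kappa$ and the first $n-1$ increments. The latter variables are independent of the world and of the earlier transcript. Given all of these, betting on the worse arm costs $b\theta_h$ in expectation. So each piece contributes at least $\frac12\cdot\frac38\cdot\frac\delta6=\frac\delta{32}$ to the regret averaged over the worlds.

The total is $\min\{S,K\sqrt S\}/32$. Use $S\ge T/(2n)$ and maximize over $n$ and $K$. □

For the upper bounds, cut an arbitrary outcome sequence into *segments* after each flagged round. Only the last round of a segment can have a nonzero gap. Write $\Psi=\Psi(T)$ and $\bar N=\max\{1,N\}$, and call a segment *short* if its length is less than $T/\Psi$. At most $\Psi$ segments are not short. For a short length $n$, the definition of $\Psi$ gives $\bar N(n)^2\le n\Psi^2/T$. Therefore
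$$\sum_{\text{short segments}}\bar N(n)^2\le\Psi^2.\tag{6}$$

**Lemma 6.** *Consider a segment of length $n$, with $N(n)<\infty$, that follows a flagged outcome. There are numbers $\lambda(1),\lambda(2)\in[-\bar N(n),\bar N(n)]$ such that $\lambda(1)-\lambda(2)$ is its gap, and $\lambda(x)$ can be computed from the signals $H_0(x,\cdot,\cdot)$ on the segment. This remains true if additional rounds are exposed.*

*Proof.* If some round is exposed, the last such round reveals $b$ and $r$, and the later increments give the final sign. Both actions then learn the gap $d$, and we set $\lambda=(d,0)$.

Otherwise the segment is a piece. Action $x$ learns its final sign $s$ and the word $w$ on track $x$. Set $\lambda(x)=s\,g(w)$. Since $g(u)-g(\Phi(u))=1$, the difference is $sb$. □

**Lemma 7.** *The sensor obtained from $\Gamma$ and the blinded game both have regret $\Theta(\Psi(T))$. The unblinded game has regret $\Theta(\sqrt T)$.*

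*Proof.* The lower bounds follow from Lemma 5 and Theorem 1. For the unblinded game, use the proof of Lemma 5 with $n=1$, where nothing is withheld.

*The sensor.* Use segments as intervals. A probe holds a uniformly chosen view. It returns $2\lambda(1)$ or $-2\lambda(2)$ on short segments after the first segment, and zero on the others. By (6), this scheme has parameters $(1,4\Psi^2,\Psi+1)$, and Theorem 1 applies.

*The blinded game.* Let an *epoch* end at the first flagged round after its own first round. It consists of one or two segments. A player that switches only at the start of an epoch always recognizes its end.

Let $\Lambda_j(x)\in[0,M_j]$ be the sum of $\lambda(x)+\bar N(n)$ over the short segments of epoch $j$. By (6), we may take $\sum_jM_j^2\le8\Psi^2$. The player observes $\Lambda_j(x_j)$ unless the epoch starts with a switch. The true regret exceeds the regret for $\Lambda$ by at most $\Psi+1$.

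We use the random schedule of [11]. Draw independent fair bits $e_j$, and call epoch $j$ *sampled* if $e_j=0$ and $e_{j+1}=1$. Run EXP3 on the sampled epochs, redrawing the action only after each update. Consecutive epochs are never both sampled, so every required value is observed.

Epoch $j$ is sampled with probability $1/4$, independently of $x_{j-1}$, and then $x_j=x_{j-1}$. So (2) gives, for each action $x$,
$$\sum_j\big(\mathbb E\Lambda_j(x_{j-1})-\Lambda_j(x)\big)\le\frac{4\ln2}\eta+\eta\sum_jM_j^2 .$$
An update after epoch $j-1$ moves each probability by at most $\eta M_{j-1}$, since $pe^{-\eta M/p}\ge p-\eta M$. Replacing $x_{j-1}$ by $x_j$ therefore adds at most $\eta\sum_jM_{j-1}M_j\le\eta\sum_jM_j^2$. Take $\eta=1/\Psi$.

*The unblinded game.* One copy of EXP3 chooses the action $x$ on the first round of each segment. It receives $\lambda(x)+1$ if the segment ends there, and zero otherwise. A second copy chooses one action $x'$ for the remaining rounds.

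If $x'\ne x$, the player learns $b$, either from an exposed round or from the two bits shown. It thus learns the gap. So in all cases it can feed $1+L(x',y)-L(x,y)$ to the second copy, where $y$ is the segment's last outcome. By (2), each copy has regret $O(\sqrt T)$. □

It remains to program $N$. The difficulty is that $N(n)$ is a maximum over *all* starting words.

**Lemma 8.** *Let $Q:\mathbb N\to\{0,1,\dots\}\cup\{\infty\}$ be computable in polynomial time, with input and finite outputs in unary. From a machine and time bound for $Q$, one can construct a transducer with the following properties. Writing $l=\lfloor\log_2n\rfloor+1$, for all $n$ beyond some $n_0$,*
$$2^{Q(l)}-1\le N(n)\le2^{Q(l)}+\mathrm{poly}(l).$$
*Also $N(1)=1$, and $N(n)=0$ for $1<n\le n_0$.*

*Proof.* Take a one-tape machine that, on input $1^l$, halts within $(l+1)^k$ steps, where $k\ge1$. It leaves $1^{Q(l)}$ on its tape, or enters a special state if $Q(l)=\infty$. Put $B=(l+1)^{k+1}$, and choose $n_0$ so that $n>B+l$ for $n>n_0$. Words of such lengths have an $n$-bit counter with its low bit first, a track holding a machine configuration, and $k+1$ *rulers*. Each ruler is a set of marked positions.

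To *advance* a nonempty ruler, erase its first, third, fifth, … marks. To advance an empty ruler, mark all positions. The bit length of the number of marks thus decreases by one modulo $l+1$. On every step we advance the first ruler, and we advance each later ruler when its predecessor is refilled. From any starting word, the rulers form a clock of period $B$.

A step is undefined if the counter is zero. Otherwise it decrements the counter, performs one of the following operations, and advances the clock.

- If all rulers are empty, make a *check*. If the machine is in its special state, fill the counter with ones. If it is not, the step is undefined whenever the counter has a one at a position where the tape does not. Then reset the machine to its initial state with an empty tape.
- If the first ruler is nonempty and all the others are full, write a one on the first blank tape position, if there is one.
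- Otherwise, simulate one machine step. Do nothing if the configuration is halted or malformed, or if the head would leave the word.

Each test and operation is regular. Regular length-preserving maps are closed under composition and under case distinctions on regular conditions, so this defines a transducer. On lengths up to $n_0$, define it only on one letter, which it maps to a different letter.

Between consecutive checks, the transducer writes $1^l$ and then simulates $B-l-1\ge(l+1)^k$ steps. So every check after the first sees the correct output. The second check comes within $2B$ steps.

If $Q(l)$ is finite, the counter is less than $2^{Q(l)}$ after the second check and is never refilled. This gives $N(n)\le2B+2^{Q(l)}$. Conversely, start with full rulers and a reset machine. The counter value $2^{Q(l)}-1$ then passes every check. If $Q(l)=\infty$, a full counter is refilled forever, because $2^n-1\ge B$. □

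*Proof of Theorem 3.* For $\alpha<1$, let $a=\alpha/(2-2\alpha)\ge1/2$ and $Q(l)=\lceil al\rceil$. Lemma 8 gives $N(n)=\Theta(n^a)$. The two terms in $\Psi$ balance at $n=\Theta(T^{1/(2a+1)})$, so $\Psi(T)=\Theta(T^{2a/(2a+1)})=\Theta(T^\alpha)$. For $\alpha=1$, take $Q\equiv\infty$. Lemma 7 now gives both games.

Given any Turing machine, let $Q(l)=\infty$ if it halts on the empty input within $l$ steps, and $Q(l)=0$ otherwise. If it halts, some $N(n)$ is infinite and $\Psi(T)=\Theta(T)$. If it does not, $N$ is polylogarithmic and $\Psi(T)=\Theta(\sqrt T)$. Distinguishing the two cases would solve the halting problem. □

## 6 Discussion and Open Problems

The comparison in [11] between blinding and switching costs [12] showed that memory can be cheaper in the feedback than in the losses. Over all sliding windows, the comparison reverses. Bounded memory in observed losses costs at most $O(T^{2/3})$ [3], while bounded memory in the feedback yields learnable problems slower than any given computable rate. Memory is essential here: without it, a nontrivial two-action partial-monitoring game is either easy or unlearnable [2].

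The closest earlier result on rates is due to Lattimore [14]. He obtains every exponent in $[1/2,1]$, up to subpolynomial factors, using infinitely many outcomes. Undecidability of learnability is known for infinite hypothesis or function classes [7, 13], and undecidability of planning is known when the player controls a hidden state [16]. Our games are finite, and their losses ignore the player. Composite anonymous feedback [9], which spreads each loss additively over a window, remains easy up to logarithms.

Several of our devices are classical. The increments form an additive secret-sharing scheme, and the sum $\xi+\omega$ is a jointly controlled lottery [5]. Having a finite-state verifier check a computation presented by an adversary is familiar from space-bounded interactive proofs [10].

Our sensors use past incurred losses as well as past arms, so the theorems make no claim about feedback that remembers only arms. The sensors are also engineered and have large windows. Two questions follow. What is the smallest window at which a binary two-armed sensor has a rate other than $\sqrt T$, $T^{2/3}$ or $T$? And do natural restrictions, such as monotonicity of the reading in the incurred losses, restore a decidable classification?
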